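\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\tx}{\tilde\xi}
\newcommand{\tg}{\tilde g}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Exact likelihood and drift detection for the Rosenblatt random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact likelihood of a linear drift added to the Rosenblatt
random walk. The known estimator in this model maximizes a
pseudo-likelihood built from the unobserved noise. With $n$ observations,
that function does not separate normalized drifts at distance $o(1/n)$.
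We prove that the exact likelihood, which uses only the observations,
separates them at distance $n^{-1-\varepsilon}$, for every
$H\in(\frac12,1)$ and some $\varepsilon=\varepsilon(H)>0$. For $M$
independent walks of fixed length $n\ge4$, and for all but finitely many
$H$, we show that the optimal rate of estimation is $M(\log M)^{n-3}$.
\end{abstract}

{\bf AMS Classification Numbers:} 60G18, 62M07, 62F12.

\section{Introduction}

Data with long memory are often described by self-similar processes with
stationary increments. The Gaussian member of this family is the
fractional Brownian motion. The simplest non-Gaussian member is the
Rosenblatt process $Z^H$, $H\in(\frac12,1)$, which is the limit of
quadratic functionals of strongly dependent Gaussian sequences (see
\cite{Ta}, and \cite{Tu} for its stochastic analysis).

For a drifted fractional Brownian motion the likelihood is explicit and
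the maximum likelihood estimator is linear (see \cite{BTT}, \cite{HNXZ}).
No usable likelihood is known for the Rosenblatt process. Drifts have
been estimated by moments or least squares (\cite{NT}, \cite{ST}), and
\v Coupek, K\v r\'\i\v z and Maslowski \cite{CKM} showed that
high-frequency data identify the drift on a bounded interval. Bertin,
Torres and Tudor \cite{BTT} took another route. They replaced $Z^H$ by
the random walk $Z^{H,N}$ of \cite{TT} and considered the model
$$Y_j=a\frac jN+Z^{H,N}_{j/N},\qquad j=1,\ldots,n,\qquad n=N^\alpha .$$
Each step of this walk is conditionally Gaussian. Treating the conditional
means and variances as known, they obtained a pseudo-maximum likelihood
estimator, and they studied its strong consistency for $\alpha>2-2H$.

These means and variances are functions of the noise. They can be computed
from the data only after a value of $a$ has been chosen, so in the exact
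likelihood they move with $a$. This leads to our question: \emph{is the
exact likelihood less informative than the pseudo-likelihood, which has
access to the noise, or more informative?}

We show that, for telling two drifts apart, it is more informative by a
power of $n$. Put $\theta=aN^{H-1}$. The pseudo-likelihood is
asymptotically flat at distance $o(1/n)$ from the true $\theta$. The exact
likelihood ratio separates any two values at distance at least
$n^{-1-\varepsilon}$, and it gives confidence sets of Lebesgue measure
$O(n^{-1-\varepsilon})$. In particular, two fixed values of $a$ can be
distinguished for some $\alpha<1-H$. We do not determine the best
$\varepsilon$. For independent walks of fixed length we obtain a sharp
answer: from the fifth step on, each step of the walk improves the optimal
rate of estimation by one logarithmic factor.

The reason is that recovering the noise requires a division by the
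conditional standard deviation at every step. An error on the drift is
therefore amplified along runs of small deviations. Non-invertibility of
nonlinear time series goes back to \cite{GA}, and volatilities that
approach zero are a known obstacle to likelihood methods in linear ARCH
models (\cite{BS}, \cite{FZ}). Here these features are the source of the
information. That rare runs of amplification produce heavy tails is an
idea of Kesten \cite{Ke}, and our use of moments of order close to one
resembles that in \cite{AW}. The use of the Hellinger distance in singular
location models is classical (see \cite{IH}).

In Section \ref{prelim} we describe the model and the two likelihoods.
Section \ref{one} treats one long trajectory and Section \ref{many} treats
independent trajectories. The estimates on the kernel of the walk are
proved in the Appendix.

\section{Preliminaries}\label{prelim}

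Fix $H\in(\frac12,1)$ and put $\beta=H/2$. The letters $c,C$ denote
positive constants which depend only on $H$, unless stated otherwise. The
Rosenblatt process at time $t$ is the double Wiener integral of the kernel
$$\lambda^2\int_0^t\prod_{i=1,2}(u/y_i)^\beta(u-y_i)_+^{\beta-1}\,du,$$
where $\lambda>0$ is a normalizing constant. The walk is obtained by
averaging this kernel over squares of side $1/N$ and discarding the
diagonal squares. To write it in unit scale, let
$$b_k(t)=\lambda\int_{k-1}^k(t/y)^\beta(t-y)_+^{\beta-1}dy,\qquad
G_x=\sum_{k\ge1}x_kb_k,\qquad w_{ik}=\int_{i-1}^ib_k^2,$$
\begin{equation}\label{Q}
Q_i(x,y)=\int_{i-1}^iG_xG_y-\sum_kw_{ik}x_ky_k .
\end{equation}
We also write $Q_i$ for the matrix of this form. It has zero diagonal and
involves only the first $i$ coordinates. Put $S_0=0$, $S_1(x)=x_1$ (the
convention of \cite{BTT}), and $S_j(x)=\sum_{i=2}^jQ_i(x,x)$ for $j\ge2$.
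By scaling, the variables $X_j=N^HY_j$ satisfy
$$X_j=\theta j+S_j(\xi),\qquad \theta=aN^{H-1},$$
where $\xi_1,\xi_2,\ldots$ are independent $N(0,1)$ variables. Let
$\F_j=\sigma(\xi_1,\ldots,\xi_j)$. We have
\begin{equation}\label{step}
S_{j+1}(x)-S_j(x)=f_j(x)+g_j(x)x_{j+1},
\end{equation}
where $f_j$ depends on $x_1,\ldots,x_j$ and is affine in each of them,
$g_0=1$, and
$$g_j(x)=2(Q_{j+1}x)_{j+1}=\sum_{k\le j}T_{jk}x_k,\qquad
T_{jk}=2\int_j^{j+1}b_{j+1}b_k,\qquad j\ge1 .$$
We abbreviate $g_j(\xi)$ to $g_j$.

For a trial value $\vartheta$, the equations
$X_j=\vartheta j+S_j(\xi(\vartheta))$ define residuals $\xi_j(\vartheta)$
recursively. With $\varphi$ the standard normal density, the \emph{exact
likelihood} is
$$L_n(\vartheta)=\prod_{j=1}^n
\frac{\varphi(\xi_j(\vartheta))}{|g_{j-1}(\xi(\vartheta))|}.$$
For each $\vartheta$ the denominators are almost surely nonzero. We put
$L_n(\vartheta)=0$ when one of them vanishes.

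\begin{remark}\label{pseudo}
The pseudo-likelihood of \cite{BTT} keeps $f_j$ and $g_j$ at the true
noise. Its log-ratio between $\theta+\delta$ and $\theta$ is
$$\delta\sum_{j<n}\frac{\xi_{j+1}}{g_j}-\frac{\delta^2}2\sum_{j<n}\frac1{g_j^2}.$$
By Lemma \ref{ker}(a) below, the $g_j$, $j\ge1$, have uniformly bounded
densities, so $\E\min(1,\delta^2/g_j^2)\le C|\delta|$. If $n\delta\to0$,
the second term therefore tends to zero in probability. So does the first,
whose bracket is twice the second.
\end{remark}

Let $\|G\|_i$ be the norm of $G$ in $L^2[i-1,i]$, and let $[G]_i$ be its
distance to the constants in that space. We write $\Lambda=\log n$ and
$\ell=\lceil2\Lambda\rceil$. The next two lemmas are proved in the
Appendix.

\begin{lemma}\label{ker}
(a) The numbers $T_{jj}$, $T_{j+1,j}$ and $\int_{j-1}^jb_j$ lie in
$[c,C]$. Moreover $\sum_kw_{ik}\le C$, and
$\sum_{k\le j}T_{ik}^2\le C(i-j+1)^{H-1}$ for $j\le i$.

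(b) For $j,k\le i$ we have $[b_k]_i\le C(i-k+1)^{H-2}$ and
$\sum_{k\le j}[b_k]_i^2\le C(i-j+1)^{H-3}$.

(c) For $i\ge3$,
$|w_{2i,k}-4^{H-1}w_{ik}|\le C(|i-k|+1)^{H-2}+C(|2i-k|+1)^{H-2}$.

(d) For $p$ large and $i\ge i_0(p)$, we have
$[b_{i-p}]_i\le Cp^{\beta-2}$, and
$b_{i-p}/(\lambda p^{\beta-1})\in[0.99,1.01]$ on $[i-1,i]$.
\end{lemma}

\begin{lemma}\label{dens}
There is a constant $R\ge6$ with the following property. For $n$ large and
$\sqrt n\le j\le n$, there is an $\F_j$-measurable $\Gamma_j\ge0$ such
that, for $1\le k\le\ell$, the density of $(g_{j+1},\ldots,g_{j+k})$ given
$\F_j$ is at least $R^{-k}e^{-\Gamma_j}$ on $[-1,1]^k$. For each fixed
$\eta>0$ and $n$ large, $\pr(\Gamma_j>\eta\Lambda)\le n^{-c\eta}$.
\end{lemma}

We also need a standard comparison between a sum and its compensator.

\begin{lemma}\label{comp}
Let $Z_j\in[0,1]$ be finitely many variables, with $Z_j$ measurable for
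$\F_{j+p}$. Outside an event of probability at most $2pe^{-\Lambda^2}$,
each of the sums $\sum Z_j$ and $\sum\E(Z_j|\F_j)$ is at most twice the
other plus $2p\Lambda^2$.
\end{lemma}
\pf With $m_j=\E(Z_j|\F_j)$, both $e^{Z_j-2m_j}$ and $e^{m_j/2-Z_j}$ have
conditional expectation at most one. Apply Markov's inequality to their
products along each residue class modulo $p$. \qed

\section{Exact likelihood in the case of one trajectory}\label{one}

Fix $\delta\ne0$ and put
$$\tx=\xi(\theta+\delta),\qquad \tg_j=g_j(\tx),\qquad
r_j=g_j/\tg_j,\qquad d_j=|r_j^2-1| .$$
Thus $d_j$ compares the conditional variances under the two values of the
drift. In this section, all constants and all terms $o(1)$ are independent
of $\delta$.

\begin{lemma}\label{rec}
There are $\F_j$-measurable variables $D_j$, and polynomials $P_j$ of
degree at most two with $\F_j$-measurable coefficients, such that
\begin{equation}\label{eqrec}
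\tg_{j+1}=r_jg_{j+1}+D_j,\qquad D_{j+1}\tg_{j+1}=P_j(g_{j+1}).
\end{equation}
The coefficient of degree two of $P_j$ is
$(r_j^2-1)T_{j+2,j+1}/T_{j+1,j+1}$.
\end{lemma}
\pf By (\ref{step}), $\tx_{j+1}-r_j\xi_{j+1}$ is $\F_j$-measurable. This
gives the first identity. Applied at the next index, it yields
$D_{j+1}\tg_{j+1}=\tg_{j+1}\tg_{j+2}-g_{j+1}g_{j+2}$. Again by
(\ref{step}),
$$g_{j+1}(x)g_{j+2}(x)=T_{j+2,j+2}\,(S_{j+2}-S_{j+1}-f_{j+1})(x)
+g_{j+1}(x)\sum_{k\le j+1}T_{j+2,k}x_k .$$
Subtract the values at $x=\tx$ and $x=\xi$. The increment of $S$
contributes the constant $-\delta$, and $f_{j+1}$ contributes an affine
function of $\xi_{j+1}$. The last term contributes a polynomial in
$\xi_{j+1}$ with top coefficient $T_{j+1,j+1}T_{j+2,j+1}(r_j^2-1)$. It
remains to express $\xi_{j+1}$ in terms of $g_{j+1}$. \qed

Given $\F_j$, we regard $d_{j+1}$ and $D_{j+1}$ as functions of the real
variable $g=g_{j+1}$. The next lemma describes the amplification of
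errors.

\begin{lemma}\label{amp}
(a) For $0<x\le\frac12$,
$$\Leb\{g\in[0,1]:d_{j+1}\ge x\}\ge\tfrac1{64}\min(1,|D_j|/x).$$
(b) There are constants $A\ge1$, $s\in(\frac2{3-H},1)$ and
$z_*\in(0,\frac12)$ such that the variables
$$z_j=\min\{1,\max(d_j,A|D_j|)\}$$
satisfy $\int_{-1}^1z_{j+1}^s\,dg\ge Rz_j^s$ whenever $z_j\le z_*$.
\end{lemma}
\pf (a) We may assume $D_j\neq0$. We have $1/r_{j+1}=r_j+D_j/g$. If
$d_{j+1}<x$, the modulus of this number is within $x$ of $1$. So $D_j/g$
lies in a fixed set of measure at most $4x$. Put
$y=\min(1,|D_j|/(16x))$. On $[y/2,y]$ the derivative of $D_j/g$ has
modulus at least $|D_j|/y^2$. Hence the points of this interval with
$d_{j+1}<x$ have measure at most $4xy^2/|D_j|\le y/4$, and the others have
measure at least $y/4$.

(b) Suppose first that $z_j=d_j\le\frac12$. Then $|\tg_{j+1}|\le3$ for
$|g|\le1$. A monic quadratic has modulus at least $\frac1{16}$ outside a
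set of measure one. By Lemma \ref{rec}, $|D_{j+1}|\ge c_0d_j$ on a subset
of $[-1,1]$ of measure at least one, where $c_0\in(0,1)$ depends only on
$H$. Take $A=R^2/c_0$. The claim then holds in this case if $s\ge\frac12$
and $z_*\le R^{-2}$.

Suppose now that $z_j=A|D_j|\le\frac12$. By (a),
$$\int_{-1}^1z_{j+1}^s\,dg\ge\frac{s|D_j|}{64}\int_{|D_j|}^{1/2}x^{s-2}dx
=\frac{s|D_j|^s}{64(1-s)}\left(1-(2|D_j|)^{1-s}\right).$$
Choose $s>\frac2{3-H}$ with $s/(1-s)\ge128RA$, and then $z_*\le R^{-2}$
with $(2z_*)^{1-s}\le\frac12$. \qed

We keep these values of $A$, $s$ and $z_*$. Call $j\le n$ \emph{bad} if
$j<\sqrt n$ or $\Gamma_j>(1-s)\Lambda/2$, and \emph{good} otherwise. Let
$\Omega_n$ be the event on which $|\xi_j|,|g_j|\le\Lambda$ for $j\le n$,
at most $n^{1-c_1}$ indices are bad, and, for all $j<i\le n$,
\begin{equation}\label{far}
\Big|\sum_{k\le j}T_{ik}\xi_k\Big|\le C\sqrt\Lambda\,(i-j)^{\frac{H-1}2},
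\qquad
\Big[\sum_{k\le j}\xi_kb_k\Big]_i\le\Lambda\,(i-j)^{\frac{H-3}2}.
\end{equation}
This event does not depend on $\delta$. For $C$ large and $c_1$ small,
Lemmas \ref{ker} and \ref{dens}, Gaussian tail bounds and Markov's
inequality give $\pr(\Omega_n)\to1$.

Let $E_n$ be the event on which $|\tx_j|,|\tg_j|\le\Lambda$ for $j\le n$,
and fewer than $\Lambda^2$ indices $j<n$ have $d_j\ge\frac12$. We call an
event \emph{negligible} if its probability is at most $e^{-c\Lambda^2}$
for $n$ large. Then
\begin{equation}\label{red}
\{L_n(\theta+\delta)\ge L_n(\theta)\}\setminus E_n\quad\mbox{is negligible.}
\end{equation}
Indeed, a subset of $\{L_n(\theta+\delta)\ge L_n(\theta)\}$ is at least as
likely under $\theta+\delta$ as under $\theta$, and under $\theta+\delta$
the $\tx_j$ are independent $N(0,1)$. This takes care of the first
condition. For the second, two normal laws with variance ratio $r^2$ have
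Hellinger affinity at most $(2|r|/(1+r^2))^{1/2}$. Hence, for some $c>0$,
$$\big(L_k(\theta+\delta)/L_k(\theta)\big)^{1/2}
\exp\big(c\,\#\{j<k:d_j\ge\tfrac12\}\big)$$
is a supermartingale, and Markov's inequality applies.

The next three lemmas hold for $n$ large on $\Omega_n\cap E_n$, outside a
negligible event. The first two bound the $z_j$ from above. The third
shows that the $z_j$ can be small only if $\delta$ is small.

\begin{lemma}\label{l1}
$\sum_{j\le3n/4}z_j\le n^{o(1)}$.
\end{lemma}
\pf Call $i$ an \emph{alarm} if $d_i\ge\frac12$ or $|\tg_i|>\Lambda$, and
let $m=\lceil\sqrt\Lambda\rceil$. For fixed $j$, the first condition in
(\ref{far}) is $\F_j$-measurable. We claim that when it holds,
\begin{equation}\label{alarm}
\pr(\mbox{there is an alarm in }[j,j+m+2]\,|\,\F_j)\ge n^{-o(1)}z_j .
\end{equation}

Let $j\le i\le j+m+1$, and suppose $|\xi_k|\le2$ for $j<k\le i$. The mean
$\mu_{i+1}$ of $g_{i+1}$ given $\F_i$ then satisfies
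\begin{equation}\label{mean}
|\mu_{i+1}|\le C\sqrt\Lambda\,(i+1-j)^{\frac{H-1}2}+C\sqrt m .
\end{equation}
If $i$ is not an alarm, then $|r_i|\ge\frac12$, and the polynomial
$$\tg_{i+1}^2-g_{i+1}^2=(r_i^2-1)g_{i+1}^2+2r_iD_ig_{i+1}+D_i^2$$
has a coefficient of modulus at least $z_i/A$. Since
$\mu_{i+1}^2\le C\Lambda$, as a polynomial in $\xi_{i+1}$ it has a
coefficient of modulus at least $cz_i/\Lambda$. By compactness, a
polynomial of degree at most two in a standard normal variable exceeds in
modulus $c$ times its largest coefficient with probability at least $0.9$.
We apply this to the polynomial above and to $P_i(g_{i+1})$. With
conditional probability at least $\frac12$, we get that $|\xi_{i+1}|\le2$
and that either $i+1$ is an alarm or
$$z_{i+1}\ge d_{i+1}\ge cz_i/\Lambda^3,\qquad |D_{i+1}|\ge cd_i/\Lambda .$$

Iterate $m+1$ times. With probability at least $2^{-m-1}=n^{-o(1)}$,
either an alarm has occurred, or
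$|D_{j+m+1}|\ge(c/\Lambda^3)^{m+1}z_j=n^{-o(1)}z_j$ and (\ref{mean}) gives
$\mu_{j+m+2}^2=o(\Lambda)$. In the second case the conditional density of
$g_{j+m+2}$ is at least $n^{-o(1)}$ on $[0,1]$. Lemma \ref{amp}(a) with
$x=\frac12$ now proves (\ref{alarm}).

On $E_n$, at most $(m+3)\Lambda^2$ of the windows in (\ref{alarm}) contain
an alarm. We conclude by Lemma \ref{comp}. \qed

H\"older's inequality now gives $\sum z_j^s\le n^{1-s+o(1)}$. The
amplification improves this bound by a power of $n$.

\begin{lemma}\label{ls}
There is $\varepsilon\in(0,1-s)$, depending only on $H$, such that
$\sum_{j\le n/2}z_j^s\le n^{1-s-\varepsilon}$.
\end{lemma}
\pf Let $\nu_j$ be the first $k\ge0$ with $z_{j+k}>z_*$. Iterating Lemma
\ref{amp}(b) and using $z\le1$, we get
$$z_j^s\le\sum_{k=0}^\ell R^{-k}\,
\Leb\{(g_{j+1},\ldots,g_{j+k})\in[-1,1]^k:\nu_j=k\}+(2/R)^\ell,$$
where the term $k=0$ is the indicator of $\{\nu_j=0\}$. For good $j$,
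Lemma \ref{dens} therefore gives
$$z_j^s\le n^{(1-s)/2}\,\pr(\nu_j\le\ell\,|\,\F_j)+n^{-2}.$$
By Lemma \ref{l1}, the number of $j\le n/2$ with $\nu_j\le\ell$ is at most
$(\ell+1)z_*^{-1}n^{o(1)}$. By Lemma \ref{comp}, the good indices
contribute at most $n^{(1-s)/2+o(1)}$ to the sum. By H\"older's inequality
and Lemma \ref{l1}, the bad indices contribute at most
$n^{(1-c_1)(1-s)+o(1)}$. \qed

It remains to show that there is an error to amplify. This is not obvious,
because through the long memory the past errors in $\tx$ could imitate the
missing drift.

\begin{lemma}\label{seed}
$n|\delta|^s\le C\Lambda^C\,\Sigma$, where $\Sigma=1+\sum_{j\le n/2}z_j^s$.
\end{lemma}
\pf In this proof, sums run over indices at most $n/2$, and $\lesssim$
denotes an inequality up to a factor $C\Lambda^C$. We must allow $\tx$ to
be close to $\xi$ at some times and to $-\xi$ at others. Put
$$\sigma_i=\mathrm{sign}\,r_{i-1},\quad u^i=\tx-\sigma_i\xi,\quad
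u_k=\tx_k-\sigma_k\xi_k,\quad \omega_i=[G_{u^i}]_i,\quad
U=\sum_k|u_k|^s.$$
Call $l$ a \emph{switch} if $\sigma_{l+1}\ne\sigma_l$. By (\ref{eqrec}), a
switch at $j+1$ requires $|g_{j+1}|\le|D_j/r_j|$. Its probability given
$\F_j$ is thus at most $Cz_j$; this is trivial if $z_j\ge\frac12$, and
otherwise $|r_j|\ge\frac12$. By Lemma \ref{comp}, the number of switches
is $\lesssim\Sigma$.

Since $g_l(u^{l+1})=\tg_l(1-|r_l|)$, we have
\begin{equation}\label{gu}
|g_l(u^{l+1})|\le2\Lambda z_l .
\end{equation}
From $g_{i-1}(x)=2\int_{i-1}^ib_iG_x-2w_{ii}x_i$ and Lemma \ref{ker}(a) we
get, for $i\ge2$ and every sequence $x$,
\begin{equation}\label{Gx}
\|G_x\|_i\le C\big(|g_{i-1}(x)|+|x_i|+[G_x]_i\big).
\end{equation}
With Lemma \ref{ker}(b), this shows that $\|G_x\|_i$ and $|(Q_ix)_k|$ are
at most $C\Lambda$ for $x=\xi$ and $x=\tx$. Finally, for $i\ge3$,
\begin{equation}\label{row}
Q_i(\tx,\tx)-Q_i(\xi,\xi)=-\delta .
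\end{equation}

\smallskip\noindent{\it Step 1: the oscillations.} On $[i-1,i]$,
$$G_{u^i}=\sum_{k\le i}u_kb_k
+\sum_{l<i}(\sigma_l-\sigma_{l+1})\sum_{k\le l}\xi_kb_k .$$
We use Lemma \ref{ker}(b), (\ref{far}) and the subadditivity of
$x\mapsto x^s$. Since $s(2-H)>s(3-H)/2>1$, we obtain
\begin{equation}\label{osc}
\sum_i\omega_i^s\le CU+C\Lambda^C\Sigma .
\end{equation}

\smallskip\noindent{\it Step 2: a local estimate.} Fix an integer $p$. In
this step the constants may depend on $p$. We show that
\begin{equation}\label{loc}
\sum_{i>2p+1}\ \max_{i-2p\le k\le i}|(Q_iu^i)_k|^s\lesssim\Sigma .
\end{equation}
Given $i$, let $j=i-2p-1$. Put $\hat z_i=1$ if there is a switch in
$(j,i]$, and $\hat z_i=\max_{j<l\le i}z_l$ otherwise. Then
$\sum\hat z_i^s\lesssim\Sigma$.

Let $y\in\mathbb R^i$ agree with $u^{j+1}$ up to index $j$ and satisfy
$g_l(y)=0$ for $j<l\le i$. This vector is $\F_j$-measurable. The
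difference $h=y-u^{j+1}$, taken in $\mathbb R^i$, is supported in $(j,i]$.
It solves a triangular system of size $2p+1$ with right-hand side
$-g_l(u^{j+1})$. By (\ref{gu}) when there is no switch, and trivially
otherwise, $|h|\le C\Lambda\hat z_i$. Put
$$\tau_i^2=\sum_{j<k\le i}(Q_iy)_k^2,\qquad
\Psi_i=\delta+Q_i(y,y)+2\sigma_{j+1}Q_i(y,\xi).$$
Then $\tau_i\le C\Lambda$, and
$|(Q_iu^i)_k|\le\tau_i+C\Lambda\hat z_i$ for $j<k\le i$. Since
$y+\sigma_{j+1}\xi=\tx+h$, equation (\ref{row}) gives
$\Psi_i=2Q_i(\tx,h)+Q_i(h,h)$. Hence $|\Psi_i|\le C\Lambda^2\hat z_i$.

On the other hand, given $\F_j$, the variable $\Psi_i$ is Gaussian with
standard deviation $2\tau_i$. So
$\E(\min(1,|\Psi_i|)^s\,|\,\F_j)\ge c\min(1,\tau_i)^s$. Lemma \ref{comp}
yields $\sum\tau_i^s\lesssim\Sigma$, and (\ref{loc}) follows.

\smallskip\noindent{\it Step 3: the bound on $U$.} Denote by a bar the
mean over $[i-1,i]$. By (\ref{Q}),
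$$\big|(Q_iu^i)_k-\overline{b_k}\ \overline{G_{u^i}}+w_{ik}u^i_k\big|
\le[b_k]_i\,\omega_i .$$
Divide by $\overline{b_k}$, and eliminate $\overline{G_{u^i}}$ between the
cases $k=i-p$ and $k=i-2p$. The ratio $w_{ik}/\overline{b_k}$ lies between
the extreme values of $b_k$ on $[i-1,i]$, and $2^{\beta-1}<0.71$. So Lemma
\ref{ker}(d) gives, for $p$ large and all but a bounded number of $i$,
$$|u^i_{i-p}|\le\tfrac34|u^i_{i-2p}|+Cp^{-\beta}\omega_i
+C_p\max_{i-2p\le k\le i}|(Q_iu^i)_k| .$$
Here $C$ does not depend on $p$. For the indices involved, $u^i_k=u_k$
unless there is a switch in $[i-2p,i]$, and all these numbers are at most
$2\Lambda$ in modulus. Summing the $s$-th powers and using (\ref{osc}) and
(\ref{loc}), we find
$$U\le\big((3/4)^s+Cp^{-\beta s}\big)U+C_p\Lambda^C\Sigma .$$
For a fixed large $p$, this proves $U\lesssim\Sigma$.

\smallskip\noindent{\it Step 4: conclusion.} By (\ref{row}) and (\ref{Q}),
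$$\delta-\sum_kw_{ik}(\tx_k^2-\xi_k^2)
=-\int_{i-1}^iG_{u^i}\,G_{\tx+\sigma_i\xi}.$$
By (\ref{gu}) and (\ref{Gx}), the right side has modulus
$\lesssim z_{i-1}+|u_i|+\omega_i$. For $3\le i\le n/4$, subtract
$4^{H-1}$ times this identity from the same identity at $2i$. Then use
Lemma \ref{ker}(c) and $|\tx_k^2-\xi_k^2|\le2\Lambda|u_k|$, and sum the
$s$-th powers. We obtain
$$n(1-4^{H-1})^s|\delta|^s\lesssim\Sigma+U+\sum_i\omega_i^s\lesssim\Sigma .$$
\qed

We can now give the main result.

\begin{theorem}\label{main}
For every $H\in(\frac12,1)$ there is $\varepsilon>0$ such that the
following statements hold as $n\to\infty$, uniformly in $\theta$.

(i) The exact likelihood ratio separates drifts at distance
$n^{-1-\varepsilon}$:
$$\sup_{|\theta'-\theta|\ge n^{-1-\varepsilon}}
\pr_\theta\big(L_n(\theta')\ge L_n(\theta)\big)\longrightarrow0 .$$

(ii) The set
$$\mathcal C_n=\big\{\vartheta:\
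\Leb\{\theta':L_n(\theta')\ge L_n(\vartheta)\}\le3n^{-1-\varepsilon}\big\}$$
has Lebesgue measure at most $3n^{-1-\varepsilon}$, and
$\pr_\theta(\theta\in\mathcal C_n)\to1$.
\end{theorem}
\pf The law of $L_n(\theta+\cdot)$ does not depend on $\theta$, which
gives the uniformity. Take $\varepsilon$ from Lemma \ref{ls}. Together,
the conclusions of Lemmas \ref{ls} and \ref{seed} imply
$|\delta|\le n^{-1-\varepsilon/s+o(1)}$. For $n$ large this is false when
$|\delta|\ge n^{-1-\varepsilon}$. For such $\delta$, (\ref{red}) therefore
gives
$$\pr\big(\Omega_n\cap\{L_n(\theta+\delta)\ge L_n(\theta)\}\big)
\le e^{-c\Lambda^2}.$$
This proves (i).

The same probability is bounded by the Hellinger affinity of the two laws
of $X_1$, which is $e^{-\delta^2/8}$. Integrate the first bound over
$n^{-1-\varepsilon}\le|\delta|\le n$ and the second over $|\delta|>n$. By
Markov's inequality, with probability tending to one, the set of
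$|\delta|\ge n^{-1-\varepsilon}$ with $L_n(\theta+\delta)\ge L_n(\theta)$
has measure at most $n^{-1-\varepsilon}$. In that case
$\theta\in\mathcal C_n$. Finally, $\mathcal C_n$ is an increasing union of
upper level sets of $L_n$, each of measure at most $3n^{-1-\varepsilon}$.
\qed

\noindent{\bf Comment: } Take $n=N^\alpha$ and two fixed drifts $a\ne a'$,
so that $\delta=(a'-a)N^{H-1}$. If
$$\frac{1-H}{1+\varepsilon}<\alpha<1-H,$$
then both errors of the exact likelihood ratio test tend to zero, whereas
the pseudo-likelihood ratio tends to one by Remark \ref{pseudo}. The set
$\mathcal C_n$ need not be an interval. Theorem \ref{main} therefore does
not give a rate for the maximizer of $L_n$, and we leave point estimation
from one trajectory open.

\section{Exact likelihood in the case of several trajectories}\label{many}

Let $\A_n(\delta)$ be the Hellinger affinity between the laws of
$(X_1,\ldots,X_n)$ under $\theta$ and $\theta+\delta$. Because the walk is
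quadratic, $\A_n$ can be expressed exactly through a linear system. Let
$\Phi=(S_1,\ldots,S_n)$. Its Jacobian matrix $\Phi'$ is triangular, with
diagonal $g_0(x),\ldots,g_{n-1}(x)$. Put
$$v(x)=\Phi'(x)^{-1}(1,2,\ldots,n)^{\top},\qquad
\rho_j(x)=g_j(v(x))/g_j(x),\quad 1\le j<n .$$
Explicitly, $v_1=1$, $v_2=(2-T_{11}x_2)/(T_{11}x_1)$, and
\begin{equation}\label{lin}
g_j(x)v_{j+1}=1-2\sum_{k\le j}(Q_{j+1}x)_kv_k,\qquad j\ge2 .
\end{equation}
For $j\ge1$, the function $v_{j+1}$ is affine in $x_{j+1}$, with slope
$-\rho_j$. Since $S_2,\ldots,S_n$ are quadratic forms, each $v_j$ is a sum
of homogeneous functions of degrees $0$ and $-1$. For $\rho_j$ the degrees
are $-1$ and $-2$.

\begin{prop}\label{aff}
We have $\A_n(\delta)=\E K_n$, where
$$K_n=\exp\Big(-\frac{\delta^2}8\sum_{j\le n}v_j(\xi)^2\Big)
\prod_{j=1}^{n-1}\Big|1-\frac{\delta^2}4\rho_j(\xi)^2\Big|^{1/2}.$$
Consequently, with $W_n^2=\sum_{j\le n}v_j(\xi)^2+\sum_{j<n}\rho_j(\xi)^2$
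and $n\ge2$,
\begin{equation}\label{two}
c\,\E\Big(K_{n-1}1_{\{1/2\le|\delta\rho_{n-1}(\xi)|\le2\}}\Big)
\le1-\A_n(\delta)\le\E\min(1,\delta^2W_n^2).
\end{equation}
\end{prop}
\pf Put $x^\pm=x\pm\delta v(x)/2$. Since $\Phi$ has degree two,
$\Phi(x^+)-\Phi(x^-)=\delta(1,\ldots,n)^\top$. The map $x\mapsto x^+$ is
triangular, and its coordinate $j+1$ is affine in $x_{j+1}$ with slope
$1-\delta\rho_j/2$. This slope is a nonzero rational function, so the map
is a bijection up to null sets.

The density of $\Phi(\xi)$ at $\Phi(x)$ is
$\prod\varphi(x_j)/|g_{j-1}(x)|$, and
$g_j(x^\pm)=g_j(x)(1\pm\delta\rho_j/2)$. In the integral defining
$\A_n$, write the variable of integration as $\Phi(x^+)$. This gives the
formula.

The upper bound in (\ref{two}) follows from
$K_n\ge(1-\delta^2W_n^2)_+$. For the lower bound, integrate over $\xi_n$.
With $t=\delta\rho_{n-1}/2$, we get
$\E(K_n|\F_{n-1})\le K_{n-1}(|1-t^2|/(1+t^2))^{1/2}$, and
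$\E K_{n-1}\le1$. \qed

\begin{remark}
The separation in Theorem \ref{main} cannot be superexponentially small.
Indeed, let $V_j^*=\max(2^j,\max_{k\le j}2^{j-k}|v_k(\xi)|)$. By
(\ref{lin}),
$$V^*_{j+1}/V^*_j\le2+|g_j|^{-1}
\Big(1+2\sum_{k\le j}2^{k-j}|(Q_{j+1}\xi)_k|\Big),\qquad j\ge2.$$
By Lemma \ref{ker}(a), the logarithm of the right side has bounded
expectation. So $\E\log W_n\le Cn$. By (\ref{two}), $\A_n(\delta_n)\to1$
whenever $n^{-1}\log|\delta_n|\to-\infty$.
\end{remark}

\begin{theorem}\label{rep}
Fix $n\ge4$. For all $H\in(\frac12,1)$ outside a finite set, which may
depend on $n$,
\begin{equation}\label{hell}
1-\A_n(\delta)\asymp|\delta|\Big(\log\frac1{|\delta|}\Big)^{n-3},
\qquad\delta\to0 .
\end{equation}
For these $H$, the optimal error in estimating $\theta$ from $M$
independent copies of $(X_1,\ldots,X_n)$ is
$\Delta_M=M^{-1}(\log M)^{3-n}$, in the following sense. For each $\eta>0$
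there are a constant $C_\eta$ and estimators $\hat\theta_M$ such that
$$\limsup_{M\to\infty}\ \sup_\theta\
\pr_\theta\big(|\hat\theta_M-\theta|>C_\eta\Delta_M\big)\le\eta,$$
and no estimator has error $o_{\pr}(\Delta_M)$ uniformly on an interval.
\end{theorem}
\pf Here constants may depend on $n$. We use $g_j=g_j(x)$,
$1\le j\le n-1$, as linear coordinates for $(x_1,\ldots,x_{n-1})$.

\smallskip\noindent{\it Upper bound.} Let $\Pi=g_1\cdots g_{n-1}$. The
functions $\Pi v_j$ and $\Pi\rho_j$ for $j<n$, and
$\Pi(v_n+\rho_{n-1}x_n)$, are polynomials in these coordinates. By
homogeneity, all their terms have degree at least $n-3\ge1$. Hence
$$W_n\le C(1+|\xi|)^n\sum_{i=1}^{n-1}|g_i/\Pi| .$$
Each $\Pi/g_i$ is a product of $n-2$ coordinates. So (\ref{two}) gives
$$1-\A_n(\delta)\le C\int_{\mathbb R^{n-2}}
\min\Big(1,\frac{\delta^2}{(y_1\cdots y_{n-2})^2}\Big)e^{-c|y|^2}dy
\le C|\delta|\Big(\log\frac1{|\delta|}\Big)^{n-3}.$$

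\smallskip\noindent{\it Lower bound.} Define $y$ by $y_1=1$ and
$g_2(y)=\cdots=g_{n-1}(y)=0$, and let $x^*=ty$ with $t>0$. The functions
$V_j=g_2\cdots g_{j-1}v_j$ and $g_2\cdots g_j\rho_j$ are continuous near
$x^*$. By (\ref{lin}), at the point $x^*$,
$$g_2\cdots g_{n-1}\rho_{n-1}=T_{n-1,n-1}V_{n-1},\qquad
V_{j+1}=-tT_{11}\chi_jV_j\quad(3\le j\le n-2),$$
where $\chi_j=2(Q_{j+1}y)_j/T_{11}$. Also, $V_3(x^*)\to1-2\chi_2$ as
$t\to0$. Suppose that
\begin{equation}\label{gen}
(1-2\chi_2)\prod_{j=3}^{n-2}\chi_j\ne0 .
\end{equation}
For a small fixed $t$, the function $|g_2\cdots g_{n-1}\rho_{n-1}|$ then
has a value $\kappa>0$ at $x^*$. In a small fixed box around $x^*$,
consider the set where
$$\kappa|\delta|\le|g_2\cdots g_{n-1}|\le\tfrac32\kappa|\delta| .$$
Its Gaussian measure is of order $|\delta|(\log1/|\delta|)^{n-3}$. On this
set $\frac12\le|\delta\rho_{n-1}|\le2$, while $|\delta v_j|\le1$ for
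$j\le n-1$ and $|\delta\rho_j|\le1$ for $j\le n-2$. Thus $K_{n-1}\ge c$
there, and (\ref{two}) gives the lower bound in (\ref{hell}).

We now check (\ref{gen}). Its left side does not depend on $\lambda$, so
we take $\lambda=1$, and it is analytic in $\beta\in(0,1)$. Let
$\beta\to0$. For $k\ge2$ we have $\beta b_k\to1$ on $(k-1,k)$, and for
$t>k\ge1$ we have $b_k(t)\to\log\frac{t-k+1}{t-k}$. By dominated
convergence, $\beta Q_{j+1}(j,k)\to0$ for $k<j$, and
$$\beta T_{j,j-m}\longrightarrow
2\int_0^1\log\frac{t+m+1}{t+m}\,dt,\qquad m\ge0 .$$
The limit is a strictly log-convex sequence in $m$. By Kaluza's theorem
\cite{Ka}, the reciprocal of its generating series has negative
coefficients after the constant term. So the $y_j$, $j\ge2$, have negative
limits, and $\lim\chi_j=\lim y_{j+1}<0$. The left side of (\ref{gen}) is
therefore not identically zero, and it has finitely many zeros in
$[\frac14,\frac12]$.

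\smallskip\noindent{\it Estimation.} By (\ref{hell}), for fixed $\gamma>0$
and $M$ large, two values of $\theta$ within $\gamma\Delta_M$ of each
other give laws of the whole sample at total variation distance at most
$C\sqrt\gamma$. This proves the last assertion of the theorem.

Let $\hat\theta_M$ maximize the exact likelihood of the sample over the
grid $\gamma\Delta_M\mathbb Z$, with $C\sqrt\gamma\le\eta/2$. Up to a
probability $\eta/2$, we may assume that $\theta$ lies on the grid. Then
the probability that some grid point more than $k_0$ steps from $\theta$
is at least as likely as $\theta$ is at most
$$\sum_{|k|>k_0}\A_n(k\gamma\Delta_M)^M
\le\sum_{|k|>k_0}e^{-c\gamma|k|}+o(1).$$
Here we used (\ref{hell}) for $|\delta|\le M^{-1/4}$, and
$\A_n(\delta)\le e^{-\delta^2/8}$ for the other values. The sum is finite,
so the maximizer exists almost surely. It remains to take $k_0$ large.
\qed

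\section*{Appendix: Estimates on the kernel of the random walk}

\noindent{\bf Proof of Lemma \ref{ker}: } Put
$\kappa_{ik}=(i/k)^\beta(i-k+1)^{\beta-1}$ for $k\le i$. Since
$i/k\le i-k+1$, and by treating $k\le i/2$ and $k>i/2$ separately in the
sum,
$$\kappa_{ik}\le(i-k+1)^{H-1},\qquad
\sum_{k\le j}\kappa_{ik}^2\le C(i-j+1)^{H-1}.$$
The definition of $b_k$ gives $b_k\le C\kappa_{ik}$ on $[i-1,i]$, and
$|b_k'(t)|\le b_k(t)/(t-k)$ for $t>k$. Hence $T_{ik}\le C\kappa_{ik}$ and
$[b_k]_i\le C\kappa_{ik}/(i-k+1)$. This proves (b), the upper bounds in
(a), and the first part of (d).

Let $B(t)=\lambda\beta^{-1}(t_+^\beta-(t-1)_+^\beta)$. For $t\ge k-1$,
\begin{equation}\label{stat}
B(t-k+1)\le b_k(t)\le\Big(\frac t{k-1}\Big)^\beta B(t-k+1),
\end{equation}
the upper bound being for $k\ge2$. This gives the rest of (a) and (d).

For $k>i/2$, (c) follows from $w_{ik}\le C\kappa_{ik}^2$ and the same
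bound at $2i$. For $k\le i/2$ we have
$$w_{ik}=\lambda^2i^{2H-2}\Big(\int_{k-1}^ky^{-\beta}dy\Big)^2
\big(1+O(k/i)\big),$$
and likewise at $2i$. So the difference in (c) is at most
$Ci^{2H-3}k^{1-H}\le Ci^{H-2}$. \qed

\noindent{\bf Proof of Lemma \ref{dens}: } Let $I=(j,j+\ell]$. Split the
matrix $(T_{ik})_{i\in I}$ into the square block $\mathsf T$ of columns
$k\in I$ and the block $\mathsf H$ of columns $k\le j$. Let $\mathsf T_0$
and $\mathsf H_0$ be the same blocks with $T_{ik}$, $k\le i$, replaced by
$q_{i-k}$, where
$$q_m=2\int_0^1B(t)B(t+m+1)\,dt=c(m+1)^{\beta-1}+O\big((m+1)^{\beta-2}\big).$$
The function $B$ is completely monotone on $[1,\infty)$, so $(q_m)$ is the
moment sequence of a positive measure on $[0,1]$. Therefore
$\hat q(z)=\sum q_mz^m$ has real part at least $q_0/2$ in the unit disc,
and $\|\mathsf T_0^{-1}\|\le2/q_0$. Also, $\hat q$ differs from a positive
multiple of $(1-z)^{-\beta}$ by a bounded function. Hence
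$|\hat q(e^{it})|\asymp|t|^{-\beta}$ on $[-\pi,\pi]$.

Shift the indices so that $j=0$. The entries of
$\mathsf T_0^{-1}\mathsf H_0x$ are then Fourier coefficients of
$\hat q^{-1}P_+(\hat q\hat x)$, where $P_+$ is the projection on positive
frequencies. By a theorem of Hardy and Littlewood \cite{HL}, $P_+$ is
bounded on $L^2([-\pi,\pi],|t|^\gamma dt)$ for $|\gamma|<1$. With
$\gamma=2\beta$ we get $\|\mathsf T_0^{-1}\mathsf H_0\|\le C$.

The matrices $\mathsf T-\mathsf T_0$ and $\mathsf H-\mathsf H_0$ tend to
zero in Hilbert--Schmidt norm, uniformly in $j\ge\sqrt n$. Indeed, by
(\ref{stat}) the entries with $i-k\le n^{1/8}$ are $O(n^{-3/8})$, and by
Lemma \ref{ker}(a) the squares of the other entries add up to
$O(\ell n^{(H-1)/8})$. So, for $n$ large,
$$\|\mathsf T^{-1}\|\le C,\qquad\|\mathsf T^{-1}\mathsf H\|\le C .$$

Put $\Gamma_j=|\mathsf T^{-1}\mathsf H(\xi_1,\ldots,\xi_j)^\top|^2$. Since
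$\mathsf T$ is triangular, the condition
$(g_{j+1},\ldots,g_{j+k})\in[-1,1]^k$ implies
$\xi_{j+1}^2+\cdots+\xi_{j+k}^2\le Ck+2\Gamma_j$. Together with
$T_{ii}\le C$, this gives the lower bound on the density. By Lemma
\ref{ker}(a), $\E\Gamma_j\le C\ell^H=o(\Lambda)$. Finally,
$\sqrt{\Gamma_j}$ is a $C$-Lipschitz function of $\xi$, and the Gaussian
concentration inequality gives the tail bound. \qed

\begin{thebibliography}{99}

\bibitem{AW} M. Aizenman and S. Warzel (2013): Resonant delocalization for
random Schr\"odinger operators on tree graphs. {\it J. Eur. Math. Soc.}
15, 1167--1222.

\bibitem{BS} J. Beran and M. Sch\"utzner (2009): On approximate
pseudo-maximum likelihood estimation for LARCH-processes.
{\it Bernoulli} 15, 1057--1081.

\bibitem{BTT} K. Bertin, S. Torres and C.A. Tudor (2011): Maximum
likelihood estimators and random walks in long memory models.
{\it Statistics} 45, 361--374. arXiv:0711.0513.

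\bibitem{CKM} P. \v Coupek, P. K\v r\'\i\v z and B. Maslowski (2024):
Parameter estimation and singularity of laws on the path space for SDEs
driven by Rosenblatt processes. arXiv:2403.12610.

\bibitem{FZ} C. Francq and J.-M. Zako\"\i an (2010): Inconsistency of the
MLE and inference based on weighted LS for LARCH models.
{\it J. Econometrics} 159, 151--165.

\bibitem{GA} C.W.J. Granger and A. Andersen (1978): On the invertibility
of time series models. {\it Stochastic Process. Appl.} 8, 87--92.

\bibitem{HL} G.H. Hardy and J.E. Littlewood (1936): Some more theorems
concerning Fourier series and Fourier power series. {\it Duke Math. J.}
2, 354--382.

\bibitem{HNXZ} Y. Hu, D. Nualart, W. Xiao and W. Zhang (2011): Exact
maximum likelihood estimator for drift fractional Brownian motion at
discrete observation. {\it Acta Math. Sci.} 31, 1851--1859.

\bibitem{IH} I.A. Ibragimov and R.Z. Has'minskii (1981): {\it Statistical
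Estimation: Asymptotic Theory.} Springer.

\bibitem{Ka} T. Kaluza (1928): \"Uber die Koeffizienten reziproker
Potenzreihen. {\it Math. Z.} 28, 161--170.

\bibitem{Ke} H. Kesten (1973): Random difference equations and renewal
theory for products of random matrices. {\it Acta Math.} 131, 207--248.

\bibitem{NT} I. Nourdin and T.T.D. Tran (2019): Statistical inference for
Vasicek-type model driven by Hermite processes. {\it Stochastic Process.
Appl.} 129, 3774--3791.

\bibitem{ST} R. Shevchenko and C.A. Tudor (2019): Parameter estimation for
the Rosenblatt Ornstein--Uhlenbeck process with periodic mean.
arXiv:1903.02376.

\bibitem{Ta} M.S. Taqqu (1975): Weak convergence to fractional Brownian
motion and to the Rosenblatt process. {\it Z. Wahrsch. verw. Gebiete} 31,
287--302.

\bibitem{TT} S. Torres and C.A. Tudor (2009): Donsker type theorem for the
Rosenblatt process and a binary market model. {\it Stoch. Anal. Appl.} 27,
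555--573.

\bibitem{Tu} C.A. Tudor (2008): Analysis of the Rosenblatt process.
{\it ESAIM Probab. Stat.} 12, 230--257.

\end{thebibliography}
\end{document}
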